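# A Short Proof of the Central Limit Theorem for Worst-case Subpopulation Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mittal, Namkoong, and Xia estimate the worst-case performance of a model over all subpopulations of a given size, and prove that their debiased estimator is asymptotically normal. Their proof uses a functional central limit theorem, a functional delta method, and differentiation along a path of regression functions. We give an elementary proof. The inequality $wx\le x_+/\alpha$ for $0\le w\le 1/\alpha$ places the linearization error between two values of one explicit expression, and first and second moment bounds show that both values are negligible. The argument proves their theorem under weaker assumptions. The same inequality, together with Hoeffding's, also gives their dimension-free concentration bound with explicit constants.

## 1 Introduction

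A prediction model with small average loss may still serve part of the population badly. Before deployment, one would like to know the largest average loss over all sufficiently large subgroups, and how accurately that number has been estimated.

Formally, fix a model $\theta$ with loss $\ell:=\ell(\theta(X);Y)$. Let $Z$ be the attributes that define subgroups, and let $\mu(Z):=\mathbb E[\ell\mid Z]$ be the conditional risk. For $\alpha\in(0,1)$, the *worst-case subpopulation performance* is

$$
W^\star:=\sup\big\{\mathbb E_Q[\mu(Z)]\;:\;P_Z=aQ+(1-a)Q'\ \text{ for some } a\in[\alpha,1]\text{ and probabilities }Q,Q'\big\}. \tag{1}
$$

Li et al. [7] propose a debiased, cross-fitted estimator of $W^\star$, and their Theorem 1 is a central limit theorem for it. The estimator is not a sample average, since it minimizes over a threshold on the evaluation data. To handle this, they localize the threshold by epi-convergence, invoke a uniform central limit theorem, and establish uniform Hadamard differentiability of the minimum. They then bound the bias separately, by differentiating along the segment from $\mu$ to its estimate.

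We replace all of these steps with one deterministic two-sided bound (Lemma 2 in Section 3). The upper bound inserts the *estimated threshold* into the minimization, and the lower bound inserts the *true worst-case subpopulation*. The two bounds have the same form, so one argument controls both. That argument needs only consistency of the minimizing threshold, with no rate. It assumes no smoothness of the distribution of the fitted conditional risk.

Section 4.1 states the central limit theorem, and Section 4.2 gives the dimension-free guarantee [7, Theorem 3]. Beyond basic measure theory, the proofs use only the inequalities of Markov, Chebyshev and Hoeffding, and the central limit theorem for i.i.d. real random variables.

**Related work.** The proof in [7] follows Jeong and Namkoong [5]. Subbaswamy et al. [11] and Kallus [6] study related estimators in which the threshold is fixed on auxiliary data, so that no minimization takes place on the evaluation fold. For the treatment-effect version of that estimator, Kallus [6, Theorem 4.2] already allows a uniform regression error of $o_p(n^{-1/4})$, assuming bounded outcomes and a distribution function that is continuously differentiable at the quantile.

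When the variable of interest is observed directly, Wei and Zitikis [12, Corollaries 3.1 and 3.3] prove asymptotic normality of its empirical tail average without assuming a density. They bound the remainder by a quantile error times a binomial error. Lemma 2 extends their inequality: up to the treatment of ties, it reduces to theirs when the loss is noiseless and the nuisance parameters are known.

Two other ingredients are standard. Confining classification errors to a band around the threshold is the usual margin argument [1, 8, 10]. Bounding a variance conditionally on the auxiliary data is the usual cross-fitting argument [3]. The contribution here is the pair of bounds in Lemma 2, which treats the minimization and the nuisance error in a single step.

## 2 Methodology

We write $Qf$ for the integral of $f$ under $Q$, and $x_+:=\max(x,0)$. The norm $\|\cdot\|_p$ is that of $L^p(P)$. Fitted functions are held fixed inside integrals and norms.

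Denote the $(1-\alpha)$-quantile of $h(Z)$ under $Q$ by

$$
q_Q(h):=\inf\{t: Q(h\le t)\ge 1-\alpha\}.
$$

Quantiles are monotone in $h$ and commute with adding constants. Hence

$$
|h-h'|\le\epsilon\ \ Q\text{-a.s.}\quad\Longrightarrow\quad |q_Q(h)-q_Q(h')|\le\epsilon. \tag{2}
$$

**Dual reformulation.** Call a function $w(Z)$ with values in $[0,1/\alpha]$ a *weight*. Our proofs rest on the scalar inequality

$$
wx\le\alpha^{-1}x_+\quad\text{for } w\in[0,1/\alpha],\qquad\text{with equality if } w=\alpha^{-1}\mathbf 1\{x\ge0\}. \tag{3}
$$

Its first consequence is the classical dual formula for the conditional value-at-risk. We include the proof in Appendix A.1.

**Lemma 1** (Rockafellar and Uryasev [9]). *For a probability $Q$ and $h\in L^1(Q)$,*

$$
W_Q(h):=\inf_{\eta\in\mathbb R}\big\{\eta+\alpha^{-1}Q(h-\eta)_+\big\}=\max\big\{Q[wh]: w\text{ is a weight},\ Qw=1\big\},
$$

*and the infimum is attained at $\eta=q_Q(h)$. In particular, $W^\star=W_P(\mu)$.*

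Define the true threshold, weight and influence function by

$$
q:=q_P(\mu),\qquad \tau:=\alpha^{-1}\mathbf 1\{\mu\ge q\},\qquad \psi:=q+\tau(\ell-q)-W^\star .
$$

Equivalently, $\psi=q+\alpha^{-1}(\mu-q)_+-W^\star+\tau(\ell-\mu)$, which is the form used in [7]. Lemma 1 and $\mathbb E[\ell-\mu\mid Z]=0$ give $P\psi=0$.

## 3 Estimation

**Cross-fitting procedure.** Let $D_i=(X_i,Y_i,Z_i)$, $i\le n$, be i.i.d. from $P$. Split them into a fixed number $K$ of folds of size $N=n/K$, and let $P_k$ be the empirical distribution of fold $k$. From auxiliary data independent of fold $k$, such as the other folds, fit a function $\hat\mu_k$ and a threshold $\hat q_k$. Set $\hat\tau_k:=\alpha^{-1}\mathbf 1\{\hat\mu_k\ge\hat q_k\}$. The estimator of [7, Algorithm 1] is

$$
\hat\omega:=\frac1K\sum_{k=1}^K\hat\omega_k,\qquad \hat\omega_k:=W_{P_k}(\hat\mu_k)+P_k[\hat\tau_k(\ell-\hat\mu_k)]. \tag{4}
$$

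By Lemma 1, the infimum defining $W_{P_k}(\hat\mu_k)$ is attained at the in-fold quantile $\tilde q_k:=q_{P_k}(\hat\mu_k)$.

**A two-sided bound.** For a number $\eta$ and a function $g(Z)$, possibly constant, let

$$
R_k(\eta,g):=(\eta-q)(1-P_k\tau)+P_k[(\hat\tau_k-\tau)(\ell-g)].
$$

**Lemma 2.** *For every sample and every choice of $\hat\mu_k$ and $\hat q_k$,*

$$
R_k(\tilde q_k,\hat\mu_k)\ \le\ \hat\omega_k-W^\star-P_k\psi\ \le\ R_k(\hat q_k,\hat q_k).
$$

*Proof.* Apply (3) with weight $\tau$ at the minimizer $\tilde q_k$ to get a lower bound, and evaluate the objective at $\hat q_k$ to get an upper bound:

$$
\tilde q_k+P_k[\tau(\hat\mu_k-\tilde q_k)]\ \le\ W_{P_k}(\hat\mu_k)\ \le\ \hat q_k+P_k[\hat\tau_k(\hat\mu_k-\hat q_k)].
$$

Add $P_k[\hat\tau_k(\ell-\hat\mu_k)]$ throughout. The middle becomes $\hat\omega_k$, and each side becomes

$$
\eta+P_k[\tau(\ell-\eta)]+P_k[(\hat\tau_k-\tau)(\ell-g)],
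$$

with $(\eta,g)=(\tilde q_k,\hat\mu_k)$ on the left and $(\eta,g)=(\hat q_k,\hat q_k)$ on the right. Now subtract $W^\star+P_k\psi=q+P_k[\tau(\ell-q)]$. ∎

**Comparison with Subbaswamy et al.** The upper bound on $\hat\omega_k$ in this proof is $\hat q_k+P_k[\hat\tau_k(\ell-\hat q_k)]$. This is the estimator of [11] in the case of a scalar threshold, and Li et al. [7, Section 3] question whether it is debiased. Its linearization error is exactly $R_k(\hat q_k,\hat q_k)$. The proof of Theorem 1 therefore shows that, under the assumptions below, it differs from $\hat\omega_k$ by $o_p(n^{-1/2})$.

## 4 Convergence guarantees

Let $F$ be the distribution function of $\mu(Z)$. We measure the first-stage error by

$$
e_k:=\|\hat\mu_k-\mu\|_\infty+|\hat q_k-q|.
$$

The functions $\hat\mu_k-\hat q_k$ and $\mu-q$ differ by at most $e_k$, so they have the same sign wherever $|\mu-q|>e_k$. Thus

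$$
|\hat\tau_k-\tau|\le\alpha^{-1}\mathbf 1\{|\mu-q|\le e_k\}\qquad P\text{-a.s.} \tag{5}
$$

Since fold $k$ is independent of the fitted quantities, $P$-almost sure statements of this kind also hold almost surely at every observation in the fold.

### 4.1 Asymptotics

**Assumption 1.** $P\ell^2<\infty$.

**Assumption 2.** $F$ is continuous at $q$, and $F(q+t)>1-\alpha$ for every $t>0$.

**Assumption 3.** There are constants $\epsilon_n\to0$ such that $\mathbb P(e_k\le\epsilon_n)\to1$ for each $k$, and

$$
\epsilon_n\,P(|\mu-q|\le\epsilon_n)=o(n^{-1/2}).
$$

We prove the following result in Appendix A.

**Theorem 1.** *Under Assumptions 1–3,*

$$
\sqrt n\,(\hat\omega-W^\star)=\frac1{\sqrt n}\sum_{i=1}^n\psi(D_i)+o_p(1)\ \xrightarrow{\,d\,}\ \mathsf N\big(0,\operatorname{Var}\psi\big).
$$

A positive density at $q$ turns Assumption 3 into a plain rate condition, as we check in Appendix A.2.

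**Corollary 1.** *Suppose that*

1. *$P\ell^2<\infty$;*
2. *for some $\delta_n\to0$ and each $k$, with probability tending to one, both $\|\hat\mu_k-\mu\|_\infty$ and $|\hat q_k-q_P(\hat\mu_k)|$ are at most $\delta_nn^{-1/4}$;*
3. *$F$ is differentiable at $q$, with $F'(q)>0$.*

*Then the conclusion of Theorem 1 holds.*

Corollary 1 contains [7, Theorem 1], because the three assumptions of that theorem imply these three conditions in order:

- Their first assumption includes $P\ell^2<\infty$.
- Their second includes the two error bounds, at the faster rate $\delta_nn^{-1/3}$.
- Their third requires, with probability tending to one, that the distribution function of $\mu+r(\hat\mu_k-\mu)$ have a positive derivative at its $(1-\alpha)$-quantile for every $r\in[0,1]$. The case $r=0$ is condition 3. It also rules out $\alpha=1$.

We do not need their bounded conditional variance, envelope function, almost sure $L^1$ convergence, or any density condition for $r>0$.

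### 4.2 Data-dependent dimension-free concentration

For finite samples, we replace Assumptions 1–3 with the boundedness condition of [7]. The threshold $\hat q_k$ may now be inaccurate, and $F$ may have atoms.

**Assumption 4.** Each $\hat\mu_k$ belongs to a class $\mathcal H$. The loss $\ell$ and every $h\in\mathcal H$ take values in $[0,B]$ almost surely.

As in [7], let $\bar h$ minimize $L(h):=P(\ell-h)^2$ over $\mathcal H$, and let $\Delta_k(h):=P_k(\ell-h)^2$ be the held-out squared error. The next result is proved in Appendix B.

**Theorem 2.** *Let Assumption 4 hold. Fix a fold $k$ and $\delta\in(0,1)$, and set $s:=\sqrt{2K\log(2/\delta)/n}$. With probability at least $1-2\delta$, both of the following hold:*

$$
|\hat\omega_k-W^\star|\le\frac1\alpha\Big(P\big[\,|\hat\mu_k-\mu|\,\mathbf 1\{|\mu-q|\le e_k\}\big]+Bs\Big), \tag{6}
$$

$$
|\hat\omega_k-W^\star|\le\frac1\alpha\Big(\sqrt{[\Delta_k(\hat\mu_k)-\Delta_k(\bar h)]_+}+\|\bar h-\mu\|_2+2B\sqrt s\Big). \tag{7}
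$$

*If $\mathcal H$ is convex, (7) holds with $\|\bar h-\mu\|_1$ in place of $\|\bar h-\mu\|_2$.*

The bound (7) implies [7, Theorem 3], with their unspecified constant $C$ equal to $1$.

The bound (6) displays a finite-sample benefit of debiasing, something Li et al. [7, Section 8] note is absent from their bounds. If $\mu(Z)$ has a density bounded by $M$, the first term in parentheses is at most $2Me_k^2$. By comparison, the plug-in value $W_{P_k}(\hat\mu_k)$ moves by exactly $c$ when $\hat\mu_k$ is shifted by a constant $c$.

## 5 Discussion

Lemma 2 shows why errors in both nuisance parameters are harmless to first order. An error in the threshold is multiplied by the centered average $1-P_k\tau$. An error in the weight occurs only where $\mu$ is close to the threshold, so it costs little.

The lemma also shows that $o(n^{-1/4})$ cannot be relaxed to $O(n^{-1/4})$ in Corollary 1. Take $\ell=Z$ uniform on $[0,1]$ and $\hat q_k=q=1-\alpha$. Let $\hat\mu_k(z)=2q-z$ when $|z-q|\le n^{-1/4}$, and $\hat\mu_k(z)=z$ otherwise. For large $n$, we have $q_P(\hat\mu_k)=q$ and $\|\hat\mu_k-\mu\|_\infty=2n^{-1/4}$. The upper bound

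$$
R_k(q,q)=-\alpha^{-1}P_k\big[\,|Z-q|\,\mathbf 1\{|Z-q|\le n^{-1/4}\}\big]
$$

then has mean $-\alpha^{-1}n^{-1/2}$ and variance $o(1/n)$. Hence $\sqrt n(\hat\omega-W^\star)\le n^{-1/2}\sum_i\psi(D_i)-1/\alpha+o_p(1)$, and the stated limit fails.

We have not revisited the localized Rademacher, heavy-tail, or coherent risk results of [7].

## Appendix A. Proof of Theorem 1

Fix $k$, and let $(\eta,g)$ be either $(\tilde q_k,\hat\mu_k)$ or $(\hat q_k,\hat q_k)$. We show that each term in

$$
R_k(\eta,g)=\underbrace{(\eta-q)(1-P_k\tau)}_{(a):\ \text{threshold}}+\underbrace{P_k[(\hat\tau_k-\tau)(\mu-g)]}_{(b):\ \text{bias}}+\underbrace{P_k[(\hat\tau_k-\tau)(\ell-\mu)]}_{(c):\ \text{noise}}
$$

is $o_p(n^{-1/2})$. The event $\mathcal E_n:=\{e_k\le\epsilon_n\}$ depends only on the auxiliary data and has probability tending to one, so we may work on it. There, (5) gives $|\hat\tau_k-\tau|\le\alpha^{-1}\mathbf 1_{A_n}$, where $A_n:=\{z:|\mu(z)-q|\le\epsilon_n\}$ is a deterministic band.

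*Term (a).* Continuity of $F$ at $q$ gives $P\tau=1$. By Chebyshev's inequality, $1-P_k\tau=O_p(n^{-1/2})$, so it suffices that $\eta\to q$ in probability. For $\hat q_k$, this is part of Assumption 3. For $\tilde q_k$, fix $t>0$. The definition of $q$ and Assumption 2 give

$$
F(q-t)<1-\alpha<F(q+t).
$$

By the weak law of large numbers at these two points, the empirical distribution function of $\mu$ satisfies the same inequalities with probability tending to one. In that case $|q_{P_k}(\mu)-q|\le t$, and (2) gives $|\tilde q_k-q|\le t+\epsilon_n$.

*Term (b).* For both choices of $g$, we have $|\mu-g|\le2\epsilon_n$ on $A_n$. Thus $|(b)|\le2\alpha^{-1}\epsilon_nP_k(A_n)$. The right side has expectation $2\alpha^{-1}\epsilon_nP(A_n)=o(n^{-1/2})$, and Markov's inequality applies.

*Term (c).* Given the auxiliary data, the summands are i.i.d. They have mean zero because $\mathbb E[\ell-\mu\mid Z]=0$. Therefore

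$$
N\,\mathbb E\big[(c)^2\,\mathbf 1_{\mathcal E_n}\big]\le\alpha^{-2}P\big[(\ell-\mu)^2\,\mathbf 1_{A_n}\big]\longrightarrow0
$$

by dominated convergence, since $P(\ell-\mu)^2\le P\ell^2<\infty$ and $P(\mu=q)=0$. Chebyshev's inequality applies.

Lemma 2 now gives $\hat\omega_k-W^\star=P_k\psi+o_p(n^{-1/2})$. Averaging over the $K$ folds yields the expansion in Theorem 1. Since $P\psi=0$ and $P\psi^2<\infty$, the i.i.d. central limit theorem completes the proof. ∎

### A.1 Proof of Lemma 1

For a weight $w$ with $Qw=1$ and any $\eta$, inequality (3) gives

$$
Q[wh]=\eta+Q[w(h-\eta)]\le\eta+\alpha^{-1}Q(h-\eta)_+.
$$

At $\eta=q_Q(h)$ we have $Q(h>\eta)\le\alpha\le Q(h\ge\eta)$. So for some $\lambda\in[0,1]$, the weight

$$
w=\alpha^{-1}\big(\mathbf 1\{h>\eta\}+\lambda\mathbf 1\{h=\eta\}\big) \tag{8}
$$

has $Qw=1$. This pair $(w,\eta)$ attains equality, which proves the first two claims.

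Finally, the probabilities $Q$ in (1) are exactly those with $Q\le P_Z/\alpha$. The mixture representation implies this bound, and conversely one takes $a=\alpha$ and $Q'=(P_Z-\alpha Q)/(1-\alpha)$. Their densities with respect to $P_Z$ are the weights of mean one, so $W^\star=W_P(\mu)$. ∎

### A.2 Proof of Corollary 1

Condition 1 is Assumption 1. Condition 3 implies Assumption 2, and it also gives

$$
P(|\mu-q|\le t)\le F(q+t)-F(q-2t)=O(t)\qquad\text{as } t\downarrow0.
$$

By (2), $|q_P(\hat\mu_k)-q|\le\|\hat\mu_k-\mu\|_\infty$. Condition 2 therefore gives $e_k\le\epsilon_n:=3\delta_nn^{-1/4}$ with probability tending to one. Since $\epsilon_nP(|\mu-q|\le\epsilon_n)=O(\epsilon_n^2)=o(n^{-1/2})$, Assumption 3 holds. ∎

## Appendix B. Proof of Theorem 2

Condition on the auxiliary data. We use Hoeffding's inequality [4] in the following form. The average of $N$ i.i.d. variables lying in an interval of length $2b$ exceeds its mean by more than $bs$ with probability at most $e^{-Ns^2/2}=\delta/2$. The same bound holds for deviations below the mean. We apply it four times.

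**Reduction to three sample averages.** For a weight $w$ and $\eta\in[0,B]$, define

$$
f_{w,\eta}:=\eta+w(\hat\mu_k-\eta)+\hat\tau_k(\ell-\hat\mu_k).
$$

Let $w^\star$ be the weight (8) for $(Q,h)=(P,\mu)$, so that $Pw^\star=1$ and $P[w^\star\mu]=W^\star$. Let $v:=\alpha^{-1}\mathbf 1\{\hat\mu_k\ge q\}$. Note that $q,\tilde q_k\in[0,B]$.

As in Lemma 2, inequality (3) gives $\hat\omega_k\ge P_kf_{w^\star,\tilde q_k}$, and this lower bound is affine in $\tilde q_k$. For an upper bound, evaluate the objective at $q$, as Brown [2] does for observed losses. We obtain

$$
\min\big\{P_kf_{w^\star,0},\ P_kf_{w^\star,B}\big\}\ \le\ \hat\omega_k\ \le\ P_kf_{v,q}. \tag{9}
$$

**Proof of (6).** Conditioning on $Z$ shows that

$$
Pf_{w,\eta}=\big\{\eta+P[w(\mu-\eta)]\big\}+P[(w-\hat\tau_k)(\hat\mu_k-\mu)].
$$

The expression in braces equals $W^\star$ when $w=w^\star$. It is at most $W^\star$ when $(w,\eta)=(v,q)$, by (3) and Lemma 1. By the argument for (5), the weights $w^\star$, $v$ and $\hat\tau_k$ all agree with $\tau$ where $|\mu-q|>e_k$. So the last term has absolute value at most

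$$
\alpha^{-1}P\big[\,|\hat\mu_k-\mu|\,\mathbf 1\{|\mu-q|\le e_k\}\big].
$$

The quantity $f_{w,\eta}-\eta$ is linear in $(w,\hat\tau_k)\in[0,1/\alpha]^2$. Its values at the four corners are $0$, $(\hat\mu_k-\eta)/\alpha$, $(\ell-\hat\mu_k)/\alpha$ and $(\ell-\eta)/\alpha$, so $|f_{w,\eta}-\eta|\le B/\alpha$. Applying Hoeffding's inequality with $b=B/\alpha$ to the three averages in (9) proves (6) with probability at least $1-3\delta/2$.

**Proof of (7).** Let $G:=L(\hat\mu_k)-L(\bar h)\ge0$. A fourth application of Hoeffding's inequality, with $b=B^2$, gives

$$
G\le\Delta_k(\hat\mu_k)-\Delta_k(\bar h)+B^2s \tag{10}
$$

with probability at least $1-\delta/2$. Since $L(h)=L(\mu)+\|h-\mu\|_2^2$, we have

$$
\|\hat\mu_k-\mu\|_1\le\|\hat\mu_k-\mu\|_2=\sqrt{G+\|\bar h-\mu\|_2^2}\le\sqrt G+\|\bar h-\mu\|_2. \tag{11}
$$

If $\mathcal H$ is convex, optimality of $\bar h$ gives $P[(\ell-\bar h)(\hat\mu_k-\bar h)]\le0$, and hence $\|\hat\mu_k-\bar h\|_2^2\le G$. The triangle inequality then improves (11) to $\|\hat\mu_k-\mu\|_1\le\sqrt G+\|\bar h-\mu\|_1$.

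When $s\le1$, drop the indicator in (6), insert (10) and (11) or its convex version, and use $s\le\sqrt s$. This gives (7). When $s>1$, (7) holds deterministically, because

$$
|\hat\omega_k-W^\star|\le|W_{P_k}(\hat\mu_k)-W^\star|+B/\alpha\le2B/\alpha.\qquad∎
$$

The same proof covers $\alpha=1$, on taking $q=\tilde q_k=0$ and $w^\star=1$.
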